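# Geodesic Metric Spaces That *MetricMap* Embeds With Few Time-Like Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—*MetricMap* represents the objects of a metric space by vectors in a pseudo-Euclidean space, with one time-like dimension for each negative eigenvalue of a sample matrix. We ask for which geodesic metric spaces the number of these dimensions stays bounded as the sample grows. We show that a bound on the number of eigenvalues of either sign forces the space to be uniquely geodesic and contractible. We then determine all geodesic spaces whose samples have at most one negative eigenvalue. They are nonpositively curved, and they are exactly the convex subsets of products of an inner product space with the rank-one cone of a Euclidean Jordan algebra. No smoothness, completeness, or finiteness of dimension is assumed. On each such space, any nonsingular sample containing at most four suitably chosen objects guarantees a recall of 100%, provided that no eigenvalue is discarded.**

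***Index Terms*—CAT(0) space, embedding method, geodesic metric space, Jordan algebra, pseudo-Euclidean space, similarity search.**

## I. Introduction

WHEN distances are expensive to evaluate, a similarity query is often answered by mapping the objects to vectors and discarding those whose images are far from the image of the query. No answer is lost if the map is *contractive*, that is, if it never overestimates a distance. Wang, Wang, Shasha, and Zhang [1] showed that their map, *MetricMap*, is contractive on Euclidean data when used without sampling. On non-Euclidean data they observed lost answers.

### A. The *MetricMap* Algorithm

Let $(X,d)$ be the metric space from which objects and queries are drawn. Given a sample $O_0,\dots,O_k$, *MetricMap* diagonalizes the matrix

$$M=\tfrac12\big(d^2(O_i,O_0)+d^2(O_j,O_0)-d^2(O_i,O_j)\big)_{1\le i,j\le k}$$

and projects every object onto the resulting pseudo-Euclidean space. Positive eigenvalues give space-like dimensions, and negative ones give time-like dimensions. Let $n^+(X)$ and $n^-(X)$ be the suprema of their numbers over all samples. Once a nonsingular sample attains $n^-(X)$, the projection is contractive (Section V). It is therefore natural to ask *which spaces run out of time-like dimensions*.

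We study this question for geodesic spaces, in which the distance is the cost of a cheapest continuous transformation of one object into another. They are the continuous counterparts of the edit distances used in [1]. For a geodesic space $X$ we prove the following.

1. If $n^+(X)$ or $n^-(X)$ is finite, then geodesics are unique and $X$ is contractible (Theorem 2).
2. If $n^-(X)\le1$, then $X$ is CAT(0) (Theorem 3).
3. The spaces with $n^-(X)\le1$ are classified by Euclidean Jordan algebras (Theorem 5). When $n^+(X)$ is also finite, they are built from rays, Euclidean spaces, and cones over the real, complex, and quaternionic projective spaces and the octonionic plane (Theorem 9).

## II. Related Work

### A. Pseudo-Euclidean Embeddings

Schoenberg [2] showed that $n^-(X)=0$ characterizes the subsets of Hilbert spaces. The geodesic ones are the convex sets, and Theorem 5 is the next case of this statement. Goldfarb [3] brought pseudo-Euclidean representations into pattern recognition, and Hjaltason and Samet [4] showed that *MetricMap* need not be contractive. Bapat and Sivasubramanian [5] computed the inertia of the squared distance matrix of a tree.

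The closest work is that of Kroshnin, Ma, and Stepanov [6]. They identify $n^\pm(X)$ with the signature of the multidimensional scaling operator and compute or estimate it in examples. Muravya, Bespalov, and Vozianova [7] bound the dimension of approximate representations of finite metrics. To our knowledge, the structure of general geodesic spaces with bounded signature has not been studied.

### B. Geometric and Algebraic Methods

We use the characterization of CAT(0) spaces by Berg and Nikolaev [8], and standard facts from [9]. Projective spaces also appear in the classification of smooth submanifolds with planar geodesics [10], [11], which Blomstrom [12] extended to pseudo-Euclidean targets. Those results start from a smooth manifold, which is not available here. Our Theorem 6 is an analogue of Segre's lemma of tangents [13]. The passage from reflections to derivations and then to the Jordan identity in Section IV-F follows ideas from the theory of axial algebras [14], [15].

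Section III treats an arbitrary bound on the signature, and Section IV treats one negative eigenvalue. Section V returns to query processing, and Section VI states what remains open.

## III. Finitely Many Eigenvalues of One Sign

### A. Notation and Basic Definitions

On the finitely supported functions $\mu:X\to\mathbb R$ of sum zero, consider the bilinear form

$$[\mu,\mu']=-\tfrac12\sum_{x,y}\mu(x)\mu'(y)d^2(x,y).$$

Let $V$ be the quotient by its radical, and write $[v]^2=[v,v]$. We identify $x\in X$ with the class of $\delta_x-\delta_{O_0}$. Then $X$ affinely spans $V$, the form is nondegenerate, and

$$[x-y,z-w]=\tfrac12\big(d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\big).\tag{1}$$

In particular, $[x-y]^2=d^2(x,y)$, and $M$ is the Gram matrix of the vectors $O_i-O_0$. Thus $n^+$ and $n^-$ are the suprema of the dimensions of positive and negative definite subspaces of $V$. A vector $v\neq0$ is *time-like* if $[v]^2<0$, and a *light-vector* if $[v]^2=0$.

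Put $q=\min(n^+,n^-)$. A subspace on which the form vanishes has dimension at most $q$. Indeed, $j$ independent vectors in it, together with a dual family, span a subspace of signature $(j,j)$.

We put no topology on $V$. Limits of vectors are taken in finite-dimensional subspaces, and operators are differentiated after being applied to a fixed vector.

*Definition 1:* A *geodesic* is an isometric map $\gamma:[0,\ell]\to X$. The space $X$ is *geodesic* if any two points are joined by one. A geodesic space is *CAT(0)* if $d^2(z,\gamma(t))-t^2$ is convex in $t$ for all $z$ and $\gamma$. A subset is *convex* if it contains the geodesics between its points.

### B. Geodesics in the Target Space

*Theorem 1:* (a) If $c$ is an affine combination of two points of $X$, then $[z-c]^2\ge0$ for all $z\in X$.

(b) Let $\gamma:[0,\ell]\to X$ be a geodesic from $x$ to $y\ne x$. Put $v=(y-x)/\ell$ and $\nu_\gamma(t)=\gamma(t)-x-tv$. Then $[\nu_\gamma(s),\nu_\gamma(t)]=[\nu_\gamma(t),v]=0$, and

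$$d^2(z,\gamma(t))-t^2=d^2(z,x)-2t[z-x,v]-2[z-x,\nu_\gamma(t)].\tag{2}$$

If $q<\infty$, then $\nu_\gamma$ is a Lipschitz curve in a subspace of dimension at most $q$.

*Proof:* Any three points of $X$ form a Euclidean triangle, which gives (a). The identities in (b) follow from $[\gamma(s)-x,\gamma(t)-x]=st$, and they imply the dimension bound. By (2), each function $[z-x,\nu_\gamma(t)]$ is Lipschitz, and the functionals $[z-x,\cdot]$ separate vectors. □

### C. Uniqueness of Geodesics

*Theorem 2:* Let $X$ be geodesic with $q<\infty$. Then any two points are joined by exactly one geodesic, which depends continuously on them. Hence $X$ is contractible.

*Proof:* Let $X^\omega$ be the ultrapower of $X$ along a nonprincipal ultrafilter [9, Ch. I.5]. It is a geodesic space containing $X$. Its sample matrices are limits of those of $X$, so it has the same $n^\pm$.

Suppose that $\gamma\ne\eta$ both join $x$ to $y$. After restricting them, we may assume that $\gamma(t)\neq\eta(t)$ for $0<t<\ell$. Put

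$$F(s,t)=d^2(\gamma(s),\eta(t))-(s-t)^2=-2[\nu_\gamma(s),\nu_\eta(t)]\ \ge0 .$$

i) *The geodesics are not tangent at $y$.* For $t<s$, the excess $\varepsilon=d(\gamma(s),\eta(t))-(s-t)$ is nonnegative and nondecreasing in $t$. Hence so is

$$F(s,t)/(s-t)=2\varepsilon+\varepsilon^2/(s-t).$$

The functions $F(s,\cdot)$ span a finite-dimensional space and are nonzero for $0<s<\ell$. Normalize them in the supremum norm and let $s\to\ell$ along a subsequence. The limit $f$ is nonnegative, continuous, and nonzero, and $f(t)/(\ell-t)$ is nondecreasing. So $f(\ell-\tau)/\tau$ stays away from zero as $\tau\downarrow0$.

Since $f$ is a finite linear combination of functions $F(s,\cdot)$, there are $s_0\in(0,\ell)$ and $\tau_i\downarrow0$ with

$$\lim_i F(s_0,\ell-\tau_i)/\tau_i>0.\tag{3}$$

ii) *A monotone function.* Put $y_i=\eta(\ell-\tau_i)$. By Theorem 1(b), we may assume that $u_i=(y_i-y)/\tau_i$ converges to a vector $u$. Define

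$$h_i(z)=\frac{d(z,y_i)+\tau_i-d(z,y)}{\tau_i}=1+\frac{\tau_i-2[z-y,u_i]}{d(z,y_i)+d(z,y)} .$$

By (1), the product of $z-y$ with a fixed vector is continuous in $z$ and bounded on bounded sets. Therefore $h_i$ converges to $h(z)=1-[z-y,u]/d(z,y)$, uniformly on bounded sets at positive distance from $y$. These functions and their uniform convergence extend to $X^\omega$.

We have $h(x)=0$, while $h(\gamma(s_0))>0$ by (3). The triangle inequality gives two rules:

- If $d(z,z')+d(z',y)=d(z,y)$, then $h_i(z')\ge h_i(z)$.
- If $d(z,z')+d(z',y_i)=d(z,y_i)$, then $h_i(z')\le h_i(z)$.

iii) *Infinitely many independent functions.* For $0<\lambda<h(\gamma(s_0))$, let $s_\lambda$ be the largest $s\le s_0$ with $h(\gamma(s))=\lambda$. Then $h(\gamma(s))>\lambda$ on $(s_\lambda,s_0]$. For large $i$, take a geodesic from $\gamma(s_\lambda)$ to $y_i$, and let $z_i$ be its point at distance $s_0-s_\lambda$ from the start. By the second rule, the point $z=(z_i)\in X^\omega$ satisfies

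$$d(\gamma(s_\lambda),z)=s_0-s_\lambda,\qquad d(z,y)=\ell-s_0,\qquad h(z)\le\lambda .$$

Consider $f_\lambda(s)=d^2(z,\gamma(s))-(s_0-s)^2$ on $[0,s_0]$. It vanishes on $[0,s_\lambda]$. It has no zero $s>s_\lambda$, because the first rule would then give $h(z)\ge h(\gamma(s))>\lambda$.

The numbers $s_\lambda$ are distinct, so the $f_\lambda$ are linearly independent. But by (2) and passage to the limit, they all lie in the span of $1$, $s$, and the coordinates of $\nu_\gamma(s)$. This contradiction proves uniqueness.

iv) *Continuity.* The uniqueness just proved also applies to $X^\omega$. If $x_i\to x$ and $y_i\to y$, the ultralimit of the geodesics from $x_i$ to $y_i$ must therefore be the geodesic of $X$ from $x$ to $y$. This holds for every nonprincipal ultrafilter, so the geodesics converge. Moving along geodesics to a fixed point contracts $X$. □

*Example 1:* The unit-cost edit distance between the strings $0^i1^j$ and $0^{i+a}1^{j+b}$ is $\max(|a|,|b|,|a+b|)$. Rescaled sets of such strings approximate every finite subset of the plane with this norm. That plane has several geodesics from $(0,0)$ to $(1,1)$. Hence these strings alone have $n^+=n^-=\infty$. □

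*Remark 1:* A connected piecewise Euclidean complex with finitely many isometry types of cells is CAT(0) if and only if it is uniquely geodesic [9, II.5.4]. So every such complex with $q<\infty$ is CAT(0).

## IV. One Negative Eigenvalue

If $X$ is geodesic and $n^-=0$, then $V$ is an inner product space and $X$ is convex in it by Theorem 1(b). When $n^-=1$, we use the following facts of Minkowski geometry.

- The orthogonal complement of a time-like vector is positive definite.
- Orthogonal light-vectors are parallel.
- The time-like vectors and light-vectors form two opposite cones, the *future* and the *past*. Within one cone, a time-like vector plus a light-vector is time-like.

### A. Nonpositive Curvature

*Theorem 3:* A geodesic space with $n^-\le1$ is CAT(0).

*Proof:* We may assume $n^-=1$. By [8], a geodesic space is CAT(0) if and only if the quantity (1) is at most $d(x,y)d(z,w)$ for all $x,y,z,w$.

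Suppose this fails. Integrating along geodesics $\gamma$ from $y$ to $x$ and $\eta$ from $w$ to $z$, we find interior points of differentiability with $[\gamma'(s),\eta'(t)]>1$. Both derivatives have square $1$, so their difference is time-like, say future. Put

$$c(\epsilon)=\tfrac12\big(\gamma(s+\epsilon)+\eta(t-\epsilon)\big).$$

For small $\epsilon>0$, both $c(\epsilon)-c(0)$ and $c(0)-c(-\epsilon)$ are future time-like vectors.

Let $m\in X$ be a midpoint of $\gamma(s)$ and $\eta(t)$. By Theorem 1(b), $m-c(0)$ is zero or a light-vector. If it is zero or future, then $m-c(-\epsilon)$ is time-like. If it is past, then $m-c(\epsilon)$ is time-like. Both cases contradict Theorem 1(a). □

### B. The Model Spaces

A *Jordan algebra* is a commutative real algebra satisfying $a\circ(a^2\circ b)=a^2\circ(a\circ b)$. We require neither a unit nor finite dimension. Write $\Lambda_a$ for multiplication by $a$. For an idempotent $P$, the algebra is the sum of the eigenspaces of $\Lambda_P$ for $0$, $\frac12$, and $1$. The reflection

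$$\sigma_P=I-8\Lambda_P(I-\Lambda_P),\tag{4}$$

which negates the $\frac12$-eigenspace and fixes the other two, is an automorphism [16, Ch. III].

A symmetric bilinear form is *associative* if $\langle a\circ b,c\rangle=\langle a,b\circ c\rangle$. For such a form the eigenspaces are orthogonal, so $\sigma_P$ is an isometry.

*Definition 2:* In a Jordan algebra $\mathcal J$ with an associative form, an *atom* is an idempotent $P$ with $\langle P,P\rangle=1$ whose $1$-eigenspace is $\mathbb RP$ and whose $\frac12$-eigenspace is positive definite. We call $\mathcal J$ *Euclidean* if the form is positive definite. Its *rank-one cone* $C(\mathcal J)$ then consists of $0$ and the positive multiples of atoms, with

$$d^2(a,b)=2\|a-b\|^2-(\|a\|-\|b\|)^2.\tag{5}$$

*Theorem 4:* Let $P,Q$ be atoms of a Jordan algebra with an associative form, and put $\lambda=\langle P,Q\rangle$.

(a) The component of $Q$ in the $\frac12$-eigenspace of $P$ has square length $2\lambda(1-\lambda)$, so $0\le\lambda\le1$. If $\lambda=1$, then $Q=P$. If $\lambda=0$, then $P\circ Q=0$.

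(b) If $0<\lambda<1$, then $Q$ lies on a curve of atoms

$$P_\theta=\cos^2\!\theta\,P+\sin\theta\cos\theta\,e+\sin^2\!\theta\,R,$$

where $P\circ e=e/2$, $P\circ R=0$, and $\langle P_\theta,P_\phi\rangle=\cos^2(\theta-\phi)$.

(c) The form is positive semidefinite on the span of the atoms.

*Proof:* Write $Q=\lambda P+u+w$ with $P\circ u=u/2$ and $P\circ w=0$. From $\lambda=\langle Q,Q\circ P\rangle$ we get $\langle u,u\rangle=2\lambda(1-\lambda)$. The $\sigma_P$-odd part of $Q^2=Q$ gives $2u\circ w=(1-\lambda)u$. The operator $2\Lambda_Q^2-\Lambda_Q$ is the orthogonal projection onto $\mathbb RQ$, and applying it to $P$ gives

$$u^2=\lambda(1-\lambda)P+\lambda w.$$

The even part of $Q^2=Q$ now gives $w^2=(1-\lambda)w$. If $\lambda\in\{0,1\}$, then $u=0$ and $\lambda w=0$, which proves (a).

For (b), put $e=u/\sqrt{\lambda(1-\lambda)}$ and $R=w/(1-\lambda)$. Then $R^2=R$, $e^2=P+R$, and $R\circ e=e/2$. This is the multiplication table of the symmetric $2\times2$ matrices, and the $P_\theta$ are their rank-one projections. Each $P_\theta$ is the image of $P$ under $\sigma_{P_{\theta/2}}$, so it is an atom. The vectors $P,e,R$ are orthogonal with square lengths $1,2,1$, which gives the inner products.

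For (c), decompose a combination of $j$ atoms with respect to the first one. Its $1$- and $\frac12$-components have nonnegative square length. By (a) and (b), its $0$-component is a combination of at most $j-1$ atoms. Use induction on $j$. □

We can now state the main result. In a product of metric spaces, squared distances add.

*Theorem 5:* A metric space is geodesic with $n^-\le1$ if and only if it is isometric to a convex subset of $E\times C(\mathcal J)$, where $E$ is a real inner product space and $\mathcal J$ is a Euclidean Jordan algebra spanned by its atoms.

*Proof of sufficiency:* For atoms, define $\theta(P,Q)\in[0,\pi/2]$ by $\cos^2\theta=\langle P,Q\rangle$. We claim that $|\theta(K,P)-\theta(K,Q)|\le\theta(P,Q)$ for every atom $K$. This is clear if $\theta(P,Q)$ is $0$ or $\pi/2$.

Otherwise, put $f(\phi)=\langle K,P_\phi\rangle$. The derivative of $P_\phi$ has length $\sqrt2$ and lies in the $\frac12$-eigenspace of $P_\phi$. Theorem 4(a) gives $|f'|\le2\sqrt{f(1-f)}$. Thus $\arccos\sqrt f$ is $1$-Lipschitz, and the claim follows.

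So $2\theta$ is a metric of diameter at most $\pi$, in which points at distance less than $\pi$ are joined by geodesics. Equation (5) reads

$$d^2(rP,sQ)=r^2+s^2-2rs\cos2\theta(P,Q).$$

Hence $C(\mathcal J)$ is the Euclidean cone over this metric, and is a geodesic space [9, I.5.9 and I.5.10]. By (5), each sample matrix of $E\times C(\mathcal J)$ is a positive semidefinite matrix minus a matrix of rank at most one. Convex subsets inherit both properties. □

For necessity, the case $n^-=0$ is covered by $\mathcal J=0$. In Sections IV-C through IV-F, $X$ is geodesic and $n^-=1$.

### C. Tangent and Normal Spaces

By Theorem 1(b), $\nu_\gamma(t)$ is a Lipschitz function times a fixed light-vector. By Theorem 3 and (2), $[z-x,\nu_\gamma(t)]$ is concave for every $z$. Hence the geodesic from $x$ to $y$ has the form

$$\gamma(t)=x+tT+g(t)\xi,\qquad 0\le t\le\ell,\tag{6}$$

where $\xi$ is a light-vector, $[T,\xi]=0$, and $g$ is convex with $g(0)=g'(0+)=0$. We call $T$ the *initial direction*. The pair $x,y$ is *straight* if $g\equiv0$ or $x=y$, and *bent* otherwise.

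Put $N(x,y)=g(\ell)\xi$ and $N(x,x)=0$. For a bent pair, both $N(x,y)$ and $N(y,x)=(\ell g'(\ell-)-g(\ell))\xi$ are positive multiples of $\xi$. The concavity above also gives

$$[N(x,y),z-x]\le0\qquad(z\in X).\tag{7}$$

Let $T'$ be the initial direction of any geodesic from $x$. By the first variation formula in CAT(0) spaces [9, II.3.6], $[\gamma(t)-x,T']/t$ is the cosine of the angle between the two geodesics. It is therefore independent of $t$. Comparing $t=\ell$ with $t\to0$ gives $[N(x,y),T']=0$.

Let $\mathcal T_x$ be the span of the initial directions at $x$, and $\mathcal N_x$ the span of the vectors $N(x,y)$. These subspaces are orthogonal and together span $V$. So $V=\mathcal T_x\oplus\mathcal N_x$, and both are nondegenerate. If $\pi_x$ denotes the orthogonal projection onto $\mathcal N_x$, then

$$N(x,y)=\pi_x(y-x).\tag{8}$$

Call $x$ *regular* if $\mathcal N_x\neq0$. In that case some product $[N(x,y),N(x,z)]$ is nonzero. Hence $\mathcal N_x$ contains a time-like vector, and $\mathcal T_x$ is positive definite.

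Regular points exist. Otherwise $X$ would be linearly convex in $V$, and every vector would be a multiple of a difference of two points of $X$, giving $n^-=0$.

*Theorem 6:* There is a function $\rho$, positive at the regular points and zero elsewhere, such that $\rho(x)N(x,y)=\rho(y)N(y,x)$ for all $x,y\in X$.

*Proof:* i) *Straightness is an equivalence relation on the regular points.* Suppose that $y$ is regular, that $y,x$ and $y,z$ are straight, and that $\xi=N(x,z)\neq0$. The midpoint of $x$ and $z$ is $m=\frac12(x+z)-c\xi$ with $c>0$, so $N(y,m)=-c\pi_y\xi$.

Both $\xi$ and $\pi_y\xi$ have square zero, and $\mathcal T_y$ is positive definite. Hence $\pi_y\xi=\xi$. For every $w\in X$, (7) now gives $[\xi,w-y]\ge0$ and $[\xi,w-x]\le0$. Moreover, $[\xi,y-x]=[\xi,N(x,y)]=0$. So $\xi$ is orthogonal to all of $V$, a contradiction.

ii) *A relation for triangles.* For a bent pair, define $\kappa(x,y)>0$ by $N(x,y)=\kappa(x,y)N(y,x)$. We claim that pairwise bent points satisfy

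$$\kappa(x,y)\kappa(y,z)\kappa(z,x)=1.\tag{9}$$

For any triple, put $a_x=[N(x,y),N(x,z)]$, and define $a_y,a_z$ likewise. If $x,y$ is bent, then (8) and $[N(x,y),y-x]=0$ give

$$a_x=[N(x,y),z-x]=\kappa(x,y)[N(y,x),z-y]=\kappa(x,y)\,a_y .$$

Consequently, if $a_x\ne0$, then all three pairs are bent and (9) holds.

If the pairs are bent and $a_x=0$, then $a_y=0$ too. All six vectors $N$ are then parallel to one light-vector $\xi$, which is orthogonal to $y-x$ and $z-x$. Choose $w\in X$ with $[\xi,w-x]\ne0$. The previous case applies to the triples $wxy$, $wyz$, and $wzx$. Multiplying their relations gives (9).

iii) *Definition of $\rho$.* Some triple has $a_x\neq0$, so there are at least three equivalence classes. Fix a regular point $p$. For regular $z$ outside its class, put $\rho(z)=\kappa(p,z)$. For $x$ in its class, put $\rho(x)=\rho(z)\kappa(z,x)$ with any such $z$. The choice is immaterial by (9), since bent pairs connect the regular points outside the class. By (9) again, $\kappa(x,y)=\rho(y)/\rho(x)$ for every bent pair. For straight pairs, both sides of the required identity vanish. □

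### D. The Bilinear Map $B$

Put $L_x=\rho(x)\pi_x$. The map $S(x,y)=L_x(y-x)$ is symmetric on $X\times X$ and affine in $y$. Expanding both arguments in an affine basis contained in $X$, we see that it extends to a symmetric bi-affine map $V\times V\to V$. Let $B$ be its bilinear part, and write $B_u=B(u,\cdot)$. Then

$$L_y-L_x=B_{y-x}\qquad(x,y\in X).$$

Each $B_u$ is therefore self-adjoint, and $\Theta(u,v,w)=[B(u,v),w]$ is symmetric in all three arguments. Let $W$ be the sum of all the spaces $\mathcal N_x$. It contains the image of $B$.

*Theorem 7:* For each regular $x$ there is $G_x\in\mathcal T_x\cap W$ with the following properties.

(a) $\Theta$ vanishes on $\mathcal T_x\times\mathcal T_x\times\mathcal T_x$.

(b) $\Theta(u,\zeta,\zeta')=[u,G_x][\zeta,\zeta']$ for $u\in\mathcal T_x$ and $\zeta,\zeta'\in\mathcal N_x$.

(c) The right derivative of $\rho$ along a geodesic leaving $x$ in the direction $T$ is $[T,G_x]$.

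(d) $B_{G_x}=[G_x]^2\,\pi_x$.

*Proof:* Write $\pi=\pi_x$ and $\rho_0=\rho(x)$. Along (6), the operator $L=L_{\gamma(t)}$ satisfies

$$L=\rho_0\pi+tB_T+g(t)B_\xi,\qquad L^2=\rho(\gamma(t))L.\tag{10}$$

Fix a time-like $\zeta\in\mathcal N_x$. For small $t$ we have $\rho(\gamma(t))=[L\zeta]^2/[L\zeta,\zeta]$, which has a right derivative $\rho_1$ at $0$. Differentiating (10) gives $\pi B_T+B_T\pi=B_T+\rho_1\pi$. Hence

$$(I-\pi)B_T(I-\pi)=0,\qquad \pi B_T\pi=\rho_1\pi.\tag{11}$$

This proves (a)–(c), with $G=G_x=(I-\pi)B(\zeta,\zeta)/[\zeta]^2$.

Now let $x,y$ be bent. There is at most one $t$ for which $g$ is affine on both $[0,t]$ and $[t,\ell]$. Call it *exceptional*; it is not an endpoint. For every other $t$, the point $\gamma(t)$ forms a bent pair with $x$ or $y$. It is then regular, and $L\xi=\rho(\gamma(t))\xi$.

The vectors $(t,g(t))$ span the plane. So (10) and (11) give, for some $\alpha$ and all nonexceptional $t$,

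$$B_T\xi=\rho_1\xi,\qquad B_\xi\xi=\alpha\xi,\qquad \rho(\gamma(t))=\rho_0+\rho_1t+\alpha g(t).\tag{12}$$

Substitute this in $L^2=\rho L$, and multiply by $\pi$ on the left and by $I-\pi$ on the right. The terms in $1$, $t$, and $g$ cancel, and the term in $t^2$ vanishes by (11). What remains is

$$tg\,H+g^2\,\pi(B_\xi^2-\alpha B_\xi)(I-\pi)=0,$$

with $H$ independent of $t$. The ratio $g(t)/t$ takes infinitely many positive values, so both coefficients vanish.

Let $u\in\mathcal T_x$. By (b), $B_\xi u=u'+[u,G]\xi$ with $u'\in\mathcal T_x$. Thus

$$0=\pi(B_\xi^2-\alpha B_\xi)u=[u',G]\,\xi=\Theta(\xi,u,G)\,\xi .$$

The vectors $\xi$ span $\mathcal N_x$, so $\Theta(G,\mathcal T_x,\mathcal N_x)=0$. Together with (a) and (b), this is (d). □

Expanding $S(\gamma(t),\gamma(t))=0$ with the help of (12) shows that every bent geodesic lies on a conic:

$$\big(2(\rho_0+\rho_1t)g+\alpha g^2\big)\,\xi=-t^2B(T,T).\tag{13}$$

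### E. The Apex

*Theorem 8:* Let $E=W^\perp$. Then $E$ is positive definite and $V=E\oplus W$. After translating the origin and rescaling $\rho$, the $W$-component $x_W$ of a nonregular point is zero, and every regular point satisfies

$$\rho(x)^2=[x_W]^2,\qquad G_x=x_W/\rho(x),\qquad B_{G_x}=\pi_x .$$

*Proof:* i) *Some $G_p$ is nonzero.* Suppose not, and consider any bent geodesic. Theorem 7(c), applied along it, and (12) give $\rho_1=\alpha=0$. By (13), $g$ is a positive multiple of $t^2$. The coefficient of $t^4$ in (10) then gives $B_\xi^2=0$.

By Theorem 7(b), the self-adjoint operator $B_\xi$ preserves the positive definite space $\mathcal T_x$, so it vanishes there. This holds for every $\xi=N(x,y)$. With Theorem 7(a) it gives $B(T,T)=0$, contradicting (13).

ii) *The origin.* Put $o=p-\rho(p)G_p/[G_p]^2$. The affine map $S(o,\cdot)$ has linear part $L_p+B_{o-p}$, which is zero by Theorem 7(d). Also $S(o,p)=L_p(o-p)=0$. So $S(o,\cdot)$ vanishes.

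Take $o$ as the origin. Then $S=B$, so $B_x=\rho(x)\pi_x$ and $B(x,x)=0$ for $x\in X$. The image of $B$ thus spans $W$, and the symmetry of $\Theta$ gives $E=\{u:B_u=0\}$. Nonregular points therefore lie in $E$.

If $x$ is regular, then $x\in\mathcal T_x$, and Theorem 7(b) with $u=x$ gives $[x,G_x]=\rho(x)$. So $G_x\neq0$, and Theorem 7(d) gives $x-\rho(x)G_x/[G_x]^2\in E$. It follows that $V=E\oplus W$. The space $E$ is positive definite because it lies in $\mathcal T_x$. Putting $r(x)=\sqrt{[x_W]^2}>0$, we obtain

$$G_x=\rho(x)\,x_W/r(x)^2.\tag{14}$$

iii) *The ratio $\rho/r$ is constant.* Along a bent geodesic, $r^2=[x_W+tT_W]^2$ is a polynomial in $t$, because $\xi\in W$ is a light-vector orthogonal to $x$ and $T$. By (12) and (13), $\rho^2$ also agrees with a polynomial at all nonexceptional $t$.

By Theorem 7(c) and (14), these polynomials have the same logarithmic derivative for small $t$. They are therefore proportional, and $\rho/r$ has the same value at both endpoints. Bent pairs connect all regular points, so we can rescale to $\rho=r$. □

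### F. The Jordan Product

*Proof of necessity in Theorem 5:* On $\widetilde W=W\oplus\mathbb R$, define

$$\begin{aligned}\langle(u,s),(v,t)\rangle&=\tfrac12\big([u,v]+st\big),\\ (u,s)\circ(v,t)&=\tfrac12\big(sv+tu-B(u,v),\ [u,v]+st\big).\end{aligned}$$

The form is nondegenerate. It is associative, because

$$4\langle(u,s)\circ(v,t),(w,p)\rangle=s[v,w]+t[u,w]+p[u,v]+stp-\Theta(u,v,w)\tag{15}$$

is symmetric in its three arguments.

i) *Idempotents.* For regular $x$, put $P_x=(G_x,1)$. It has square length $1$. Let $U_x$ be the orthogonal complement of $G_x$ in $\mathcal T_x\cap W$, so that $W=\mathbb RG_x\oplus U_x\oplus\mathcal N_x$. Since $B_{G_x}=\pi_x$, multiplication by $P_x$ acts as

$$1\ \text{ on }\ \mathbb RP_x,\qquad \tfrac12\ \text{ on }\ U_x,\qquad 0\ \text{ on }\ \mathcal N_x\oplus\mathbb R(G_x,-1).$$

Thus $\sigma_{P_x}$, defined by (4), negates $U_x$ and fixes its orthogonal complement. By Theorem 7, $\Theta$ vanishes when one or three arguments lie in $U_x$ and the others lie in $\mathbb RG_x\oplus\mathcal N_x$. So $\sigma_{P_x}$ is an isometry preserving (15), and hence an automorphism.

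ii) *Derivations.* Let $x\ne y$ be regular, and put $P=P_x$. Write $P_y=\lambda P+u+w$, with $u\in U_x$ and $P\circ w=0$. Along the geodesic (6) from $x$ to $y$, the idempotent $P(t)=P_{\gamma(t)}$ is defined for small $t$. If $T_U$ is the $U_x$-component of $T$, then

$$e:=P'(0+)=T_U/\rho(x),\qquad u=\ell\,T_U/\rho(y).$$

The maps $\sigma_{P(t)}\sigma_P$ are automorphisms starting at the identity. Their right derivative

$$D=-8(\Lambda_e-\Lambda_e\Lambda_P-\Lambda_P\Lambda_e)\,\sigma_P$$

is therefore a derivation.

Since $\Lambda_e$ anticommutes with $\sigma_P$, its block from the $\mu$-eigenspace of $\Lambda_P$ to the $\mu'$-eigenspace vanishes unless exactly one of $\mu,\mu'$ is $\frac12$. In either case, the corresponding block of $D$ is $8(\mu-\mu')$ times that of $\Lambda_e$. So $D=8(\Lambda_e\Lambda_P-\Lambda_P\Lambda_e)$.

The operator $\Lambda_w$ commutes with $\sigma_P$, annihilates $P$, and is self-adjoint. It therefore preserves each eigenspace of $\Lambda_P$. Since $u$ is a multiple of $e$, the commutator of $\Lambda_{P_y}$ and $\Lambda_{P_x}$ is a multiple of $D$, and so is a derivation.

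iii) *The Jordan identity.* Let $\mathcal A$ be the span of the $P_x$. It contains $e$, and hence $P_x\circ P_y=\lambda P+u/2$. So $\mathcal A$ is a subalgebra.

For $b,c\in\mathcal A$, the operator $D=\Lambda_b\Lambda_c-\Lambda_c\Lambda_b$ is a skew-adjoint derivation. Thus $\langle Da,a^2\rangle=-\langle a,D(a^2)\rangle=-2\langle Da,a^2\rangle$, and

$$0=\langle Da,a^2\rangle=\big\langle c,\ a\circ(a^2\circ b)-a^2\circ(a\circ b)\big\rangle .$$

The radical of the form on $\mathcal A$ is an ideal, by associativity. The quotient $\mathcal J$ is therefore a Jordan algebra with a nondegenerate associative form. By i), the images of the $P_x$ are atoms, and they span $\mathcal J$. By Theorem 4(c), $\mathcal J$ is Euclidean.

iv) *The embedding.* Let $\tilde x\in C(\mathcal J)$ be the image of $(x_W,\rho(x))$. Then $\|\tilde x\|=\rho(x)$, and

$$d^2(x,y)=[x_E-y_E]^2+2\|\tilde x-\tilde y\|^2-(\rho(x)-\rho(y))^2 .$$

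So $x\mapsto(x_E,\tilde x)$ is an isometric embedding into $E\times C(\mathcal J)$. This product is uniquely geodesic, by the sufficiency part and Theorem 2. Since $X$ is geodesic, its image is convex. □

### G. Finite-Dimensional Target Spaces

*Theorem 9:* A geodesic space has $n^-\le1$ and $n^+<\infty$ if and only if it is isometric to a convex subset of some $\mathbb R^j\times Y$. Here $Y$ is a point or is obtained by identifying the apexes of finitely many cones, each of one of these kinds:

1. a ray;
2. a Euclidean space, with apex $0$;
3. the Euclidean cone over $\mathbb RP^k$, $\mathbb CP^k$, $\mathbb HP^k$ ($k\ge2$), or $\mathbb OP^2$, with the standard metric scaled to diameter $\pi$.

*Proof:* If $n^+<\infty$, the spaces $E$ and $\mathcal J$ constructed above are finite-dimensional. For a nilpotent $a\in\mathcal J$, the operator $\Lambda_a$ is nilpotent and self-adjoint, hence zero. Then $a$ is orthogonal to every atom, so $a=0$. Thus $\mathcal J$ is semisimple and has a unit [16].

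By the Jordan–von Neumann–Wigner theorem [17], [18], $\mathcal J$ is an orthogonal sum of simple algebras. Each is $\mathbb R$, a spin factor, an algebra of Hermitian matrices of size at least $3$ over $\mathbb R$, $\mathbb C$, or $\mathbb H$, or the algebra of $3\times3$ Hermitian octonion matrices.

On each summand the form is a multiple of the trace form [18]. Each summand contains an atom, so the multiple is $1$, and the atoms are exactly the primitive idempotents. In the metric $2\theta$, these form a point, a unit sphere, or a projective space of diameter $\pi$, respectively. Atoms in different summands are at distance $\pi$, so their cones are joined at the apex.

Conversely, each such $Y$ is $C(\mathcal J)$ for a finite-dimensional $\mathcal J$, and (5) bounds $n^+$ and $n^-$. □

## V. Consequences for Query Processing

Suppose that $M$ is nonsingular and no eigenvalue is discarded. Put $b(x)=([x-O_0,O_i-O_0])_{1\le i\le k}$. By [1, (13) and (21)], the squared distance reported by *MetricMap* is

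$$(b(x)-b(y))^TM^{-1}(b(x)-b(y))=[\Pi(x-y)]^2,$$

where $\Pi$ is the orthogonal projection onto the span of the vectors $O_i-O_0$.

*Theorem 10:* Under these assumptions, if $M$ has $n^-(X)$ negative eigenvalues, then *MetricMap* is contractive on all of $X$. If $X$ is geodesic with $n^-(X)\le1$, there is a set of at most four objects such that this holds for every nonsingular sample containing them.

*Proof:* The kernel of $\Pi$ contains no time-like vector, since one would raise the negative index. Hence $[\Pi(x-y)]^2\le d^2(x,y)$.

If $n^-=0$, no particular object is needed. If $n^-=1$, take a bent pair $x,y$, its midpoint, and a point $z$ with $[N(x,y),z-x]\neq0$. The span of their differences contains a light-vector and a vector not orthogonal to it, and so contains a time-like vector. □

*Example 2:* Let the objects be vectors of $\mathbb R^k$, $k\ge3$, known only up to sign, with

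$$d(u,v)=\|u-v\|\,\|u+v\|.$$

This is the trace norm of $uu^T-vv^T$, a distance used in phase retrieval [19]. It is the metric (5) on the rank-one cone of the real symmetric matrices, a cone over $\mathbb RP^{k-1}$. For the sample $0,e_1,e_2,e_3$, where the $e_i$ are standard basis vectors,

$$M=\begin{pmatrix}1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix},$$

with eigenvalues $2,2,-1$. Every nonsingular sample containing these four objects gives a recall of 100%. A nonsingular sample of $k(k+1)/2+1$ objects gives all distances exactly. □

## VI. Conclusion

A bound on the number of positive or negative eigenvalues met by *MetricMap* makes a geodesic space uniquely geodesic and contractible. With at most one negative eigenvalue, the space is CAT(0) and is described completely by Theorem 5.

We have not classified the spaces with two or more negative eigenvalues. In particular, we do not know whether every geodesic space with $n^-<\infty$ is CAT(0), although Remark 1 shows this for piecewise Euclidean complexes with finitely many cell types. The recall guarantee does not cover the variant of *MetricMap* that discards small eigenvalues.

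## References

[1] J. T. L. Wang, X. Wang, D. Shasha, and K. Zhang, "MetricMap: An embedding technique for processing distance-based queries in metric spaces," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, 2005.

[2] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

[3] L. Goldfarb, "A unified approach to pattern recognition," *Pattern Recognit.*, vol. 17, 1984.

[4] G. R. Hjaltason and H. Samet, "Properties of embedding methods for similarity searching in metric spaces," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

[5] R. B. Bapat and S. Sivasubramanian, "Squared distance matrix of a tree: Inverse and inertia," *Linear Algebra Appl.*, vol. 491, 2016.

[6] A. Kroshnin, T. Ma, and E. Stepanov, "On the signature of squared distance matrices of metric measure spaces," arXiv:2508.07340, 2025.

[7] N. Muravya, A. Bespalov, and A. Vozianova, "Dimension thresholds for relative-error representations of finite metrics in pseudo-Euclidean spaces," arXiv:2610.24254, 2026.

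[8] I. D. Berg and I. G. Nikolaev, "Quasilinearization and curvature of Aleksandrov spaces," *Geom. Dedicata*, vol. 133, 2008.

[9] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Berlin: Springer, 1999.

[10] J. A. Little, "Manifolds with planar geodesics," *J. Differential Geom.*, vol. 11, 1976.

[11] K. Sakamoto, "Planar geodesic immersions," *Tôhoku Math. J.*, vol. 29, 1977.

[12] C. Blomstrom, "Planar geodesic immersions in pseudo-Euclidean space," *Math. Ann.*, vol. 274, 1986.

[13] B. Segre, "Ovals in a finite projective plane," *Canad. J. Math.*, vol. 7, 1955.

[14] J. I. Hall, F. Rehren, and S. Shpectorov, "Primitive axial algebras of Jordan type," *J. Algebra*, vol. 437, 2015.

[15] J. Desmet, "Solid lines in axial algebras of Jordan type 1/2 and Jordan algebras," preprint, 2024.

[16] N. Jacobson, *Structure and Representations of Jordan Algebras*. Providence, RI: Amer. Math. Soc., 1968.

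[17] P. Jordan, J. von Neumann, and E. Wigner, "On an algebraic generalization of the quantum mechanical formalism," *Ann. Math.*, vol. 35, 1934.

[18] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*. Oxford: Clarendon, 1994.

[19] R. Balan and D. Zou, "On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem," *Linear Algebra Appl.*, vol. 496, 2016.
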